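\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ml}[2]{\mathcal{L}(#1\to #2)}

\title{The Limits of Learning via Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm with small maximal leakage generalizes, as shown by Esposito, Gastpar and Issa. The leakage never exceeds the description length of the output, and it can be far smaller. We ask how small it can be for the best learner of a given class, allowing randomization, arbitrary output hypotheses and any number of noiseless samples.

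For halfspaces over $\{0,\dots,N-1\}^d$ the answer is $\log\log N+O(1)$ when $d=1$ and $\Theta(d^2\log N)$ for every $d\ge2$. From the plane onward, maximal leakage therefore improves on description length by at most a constant factor. For general classes we characterize the least leakage by an expansion ratio. Every class of Littlestone dimension two can be learned with constant leakage. In each dimension $D\ge3$, some classes $\Hc$ require $(1-\frac1{D-1})\log|\Hc|-O(1)$, and none requires more than $(1-\frac1D)\log|\Hc|+O(1)$.

It follows that learnability with bounded maximal leakage lies strictly between learnability under pure and under approximate differential privacy.
\end{abstract}

\section{Introduction}

One way to prevent overfitting is to limit what the output of an analysis reveals about the data. Esposito, Gastpar and Issa~\citep{EGI} proposed to measure this by \emph{maximal leakage}~\citep{IWK}, which for finite random variables equals
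\begin{equation}\label{eq:ml}
\ml{X}{Y}=\log\sum_y\max_{x:P_X(x)>0}P_{Y|X}(y|x).
\end{equation}
They proved~\citep[Theorem 2]{EGI} that if $S$ consists of $n$ independent examples from $P$, then the true error $L_P$ and the empirical error $L_S$ of any algorithm $\A$ satisfy, for $\xi\in(0,1)$,
\begin{equation}\label{eq:egi}
\Prob\big(|L_P(\A(S))-L_S(\A(S))|>\xi\big)\le 2\exp\big(\ml{S}{\A(S)}-2n\xi^2\big).
\end{equation}
They also gave two general ways to control the leakage. It is at most $\epsilon n$ for an $\epsilon$-differentially private algorithm, and at most $\log|\Hc|$ for an algorithm with outputs in $\Hc$~\citep[Lemmas 6 and 9]{EGI}. How much can be gained over these two bounds by designing the learner to leak as little as possible?

The answer depends on a feature of~\eqref{eq:ml} emphasized in~\citep{EGI}: the input distribution enters only through its support. When the labels come from a target concept, the maximum ranges only over samples labelled by that concept. A learner may thus have a huge range, provided that it uses a small part of it for each target. For instance, a point function can be learned with leakage $\log2$, by returning the target when a positive example appears and the zero function otherwise. Lower bounds for pure differential privacy compare different targets, so they do not apply.

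In this paper we fix the target and vary the distribution of the instances. A learner must be accurate under all these distributions, and their samples all enter the same maximum in~\eqref{eq:ml}. If a hypothesis learned under one of them is rarely accurate under another, the leakage must be large.

\subsection{Overview of Results}

Let $\Lambda(\Hc)$ be the least worst-case leakage of a learner for $\Hc$ (Definition~\ref{def:lambda}). In this overview the error $\eta<1/2$ and the failure probability $\delta\le1/2$ are fixed. Our main result concerns the class $\HS_{d,N}$ of halfspaces over $\{0,\dots,N-1\}^d$.

\begin{theorem*}[Theorems~\ref{th:half} and~\ref{th:thr} below]
We have $\Lambda(\HS_{1,N})=\log\log N+O(1)$. For all but finitely many pairs $d,N\ge2$,
\[
\Lambda(\HS_{d,N})=\Theta(d^2\log N)=\Theta(\log|\HS_{d,N}|).
\]
\end{theorem*}

On the line, leakage is exponentially smaller than description length. In the plane, and on the Boolean cube, the gain is at most a constant factor. Whatever the learner, \eqref{eq:egi} needs $\Omega(d^2\log N/\xi^2)$ samples to be nontrivial for all targets, although $O(d/\xi^2)$ samples give uniform convergence~\citep{SSBD}.

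The Littlestone dimension of halfspaces grows with $d$ and $N$. Large leakage also occurs when this dimension is bounded, and we find the exact dimension at which it starts.

\begin{theorem*}[Theorems~\ref{th:hyp} and~\ref{th:ldim} below]
Every class of Littlestone dimension at most $2$ has $\Lambda(\Hc)=O(1)$. For each $D\ge3$ there are arbitrarily large classes of Littlestone dimension at most $D$ with
\[
\Lambda(\Hc)\ge\Big(1-\frac1{D-1}\Big)\log|\Hc|-O(\log D),
\]
and all classes of dimension at most $D$ satisfy $\Lambda(\Hc)\le(1-\frac1D)\log|\Hc|+O(\log D)$.
\end{theorem*}

Thus the fraction of the description length that can always be saved is between $1/D$ and $1/(D-1)$. We do not determine its exact value for $D\ge3$. For general classes, we show that $e^{\Lambda}$ is an expansion ratio, up to a factor $1-\delta$ and an arbitrarily small change in $\eta$ (Theorem~\ref{th:dual}).

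Moran, Schefler and Shafer~\citep{zoo} showed that many notions of stability fall into two groups. Those in the first group permit learning the same classes as pure differential privacy. Those in the second, including mutual information and approximate max-information, permit learning the same classes as approximate differential privacy. Maximal leakage belongs to neither group (Theorem~\ref{th:between}).

\subsection{More Related Work}

The closest earlier result is due to Feldman and Xiao~\citep{FX}. Using the mistake bounds of Maass and Tur\'an~\citep{MT}, they showed that learning halfspaces with pure privacy requires $\Omega(d^2\log N)$ samples. Since $\epsilon$-privacy bounds the leakage by $\epsilon n$, Theorem~\ref{th:half} strengthens their bound for $d\ge2$. Their bound also holds for $d=1$, where its analogue for leakage is false. They further showed that lines over $\F_p$, a class of Littlestone dimension two, require $\Omega(\log p)$ samples under pure privacy.

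When the support of the input is fixed, minimizing leakage under an accuracy constraint is a fractional covering problem~\citep{LKSC}. If all labelled samples are in the support, its logarithmic value is essentially the representation dimension, which characterizes pure private learning~\citep{BNS}; see also~\citep{DS}. Theorem~\ref{th:dual} extends this viewpoint to supports that depend on the unknown target.

Lower bounds on mutual information also apply to maximal leakage. For proper consistent learners of thresholds, Bassily \emph{et al.}~\citep{BMNSY} proved a bound of $\Omega(n^{-2}\log\log N)$, and a direct sum version appears in~\citep{NSY}. For improper learners with a fixed sample size, unboundedness follows from Livni and Moran~\citep{LM}. This route cannot give Theorem~\ref{th:hyp}, because mutual information can be bounded in terms of the Littlestone dimension alone~\citep{PNG}.

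\subsection{Outline}

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:half} treats halfspaces, Section~\ref{sec:dual} gives the characterization, and Section~\ref{sec:ldim} treats the Littlestone dimension. Sections~\ref{sec:dp} and~\ref{sec:mi} compare maximal leakage with differential privacy and mutual information. Standard tools and the longer proofs are in the appendices.

\section{Problem setting}\label{sec:setting}

\subsection{Learning}

Let $\X$ be a finite set and $\Hc\subseteq\{0,1\}^\X$ a nonempty class of \emph{concepts}. A \emph{hypothesis} is any $h\in\{0,1\}^\X$. For a distribution $P$ on $\X\times\{0,1\}$, put $L_P(h)=P(\{(x,y):h(x)\ne y\})$. A concept $c$ is \emph{consistent} with $P$ if $L_P(c)=0$, and $P$ is \emph{realizable} if such a concept exists.

Throughout, logarithms are natural unless a base is given, and
\[
0<\eta<\tfrac12,\qquad \gamma=\tfrac12-\eta,\qquad 0<\delta\le\tfrac12 .
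\]
We call $h$ \emph{accurate} for $P$ if $L_P(h)\le\eta$.

\begin{definition}
A randomized algorithm $\A:(\X\times\{0,1\})^n\to\{0,1\}^\X$ is an $(\eta,\delta)$-learner for $\Hc$ if, for every realizable $P$ and $S\sim P^n$, the hypothesis $\A(S)$ is accurate for $P$ with probability at least $1-\delta$.
\end{definition}

We write $\A(h|s)$ for the probability of output $h$ on input $s$, and $\A_P(h)=\E_{S\sim P^n}\A(h|S)$.

\subsection{Maximal Leakage}

For $c\in\Hc$, let
\[
\lambda_\A(c)=\log\sum_h\ \max_{s\text{ labelled by }c}\A(h|s).
\]
If $c$ is consistent with $P$, then $\ml{S}{\A(S)}\le\lambda_\A(c)$. Equality holds whenever the marginal of $P$ on $\X$ has full support.

\begin{definition}\label{def:lambda}
The leakage complexity of $\Hc$ is
\[
\Lambda_{\eta,\delta}(\Hc)=\inf_\A\max_{c\in\Hc}\lambda_\A(c),
\]
where $\A$ ranges over the $(\eta,\delta)$-learners for $\Hc$ of all sample sizes.
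\end{definition}

A lower bound on $\Lambda_{\eta,\delta}$ therefore gives, for each learner, a target on which it leaks that much under \emph{every} marginal of full support, including the uniform one. Since an average is at most a maximum,
\begin{equation}\label{eq:basic}
e^{\lambda_\A(c)}\ge\sum_h\ \sup_{P:L_P(c)=0}\A_P(h).
\end{equation}
All our lower bounds start from~\eqref{eq:basic}, which is why they do not depend on $n$.

\section{Main Results}

\subsection{Learning halfspaces implies high leakage}\label{sec:half}

Let $\HS_{d,N}$ consist of the functions $x\mapsto\one\{\langle w,x\rangle\ge b\}$ on $\{0,\dots,N-1\}^d$, with $w\in\mathbb R^d$ and $b\in\mathbb R$.

\begin{theorem}\label{th:half}
Let $d,N\ge2$ satisfy $\gamma^2d\log N\ge32\log(2d)$. Then
\[
\frac{\gamma^2}{256}\,d^2\log N-1\ \le\ \Lambda_{\eta,\delta}(\HS_{d,N})\ \le\ \log|\HS_{d,N}|\ \le\ d^2\log N+\log2 .
\]
\end{theorem}

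For fixed $\gamma$, the hypothesis excludes only finitely many pairs $(d,N)$. The proof, in Appendix~\ref{app:half}, rests on the following lemma.

\begin{lemma}\label{lem:transfer}
Let a concept $C\in\Hc$ and distributions $P_1,\dots,P_M$ be jointly random, with finitely many possible values. Given them, draw $h_i\sim\A_{P_i}$. Let $Z_i(h)$ count the indices $j\ge i$ such that $h$ is accurate for $P_j$. Then, for every $R\ge1$,
\[
\max_{c\in\Hc}e^{\lambda_\A(c)}\ge\frac1R\sum_{i=1}^M\Prob\big(L_{P_i}(C)=0,\ L_{P_i}(h_i)\le\eta,\ Z_i(h_i)\le R\big).
\]
\end{lemma}

\begin{proof}
Fix $C,P_1,\dots,P_M$. Let $I(h)$ be the set of $i$ with $L_{P_i}(C)=0$, $L_{P_i}(h)\le\eta$ and $Z_i(h)\le R$. The values $Z_i(h)$ for $i\in I(h)$ are distinct positive integers, so $|I(h)|\le R$. By~\eqref{eq:basic},
\[
e^{\lambda_\A(C)}\ge\frac1R\sum_h\sum_{i\in I(h)}\A_{P_i}(h).
\]
Now take expectations.
\end{proof}

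To see how the lemma is used, take a random halfplane. On each vertical line it induces a threshold. Let $P_i$ be uniform on the points queried by a binary search for the threshold on the $i$th line. Knowing this threshold says little about the threshold on any other line, so $h_i$ is unlikely to be accurate for any other $P_j$. This allows $M=N^{\Omega(1)}$. In higher dimension we replace the vertical lines by the words of a rank-metric code and obtain $M=N^{\Omega(d^2)}$.

In dimension one, the distributions are indexed by scales, of which there are only logarithmically many.

\begin{theorem}\label{th:thr}
For $N\ge4$,
\[
\log\frac{\gamma^2\lfloor\log_4N\rfloor}{32}\ \le\ \Lambda_{\eta,\delta}(\HS_{1,N})\ \le\ \log\big(\lceil\log_2N\rceil+2\big).
\]
\end{theorem}

\begin{proof}
The upper bound is the familiar binary search. If all labels are equal, output that constant. Otherwise the sample determines the direction of the threshold. Search the $N-1$ possible cuts along a fixed balanced search tree, and stop at the first cut that fits the sample. A cut that does not fit reveals on which side the target lies. Hence the output is a constant or one of the at most $\lceil\log_2N\rceil$ cuts on the path to the target. It has zero empirical error, so by~\eqref{eq:egi} this is an $(\eta,\delta)$-learner for large $n$.

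For the lower bound, let $M=\lfloor\log_4N\rfloor$, let $t$ be uniform on $I_1=\{0,\dots,4^M-1\}$, and let $C(x)=\one\{x\ge t\}$. For $i\le M$, let $I_{i+1}$ be the quarter of $I_i$ containing $t$. Let $P_i$ be uniform on the first and last quarters of $I_i$, labelled $0$ and $1$ respectively. This distribution is realizable. It is consistent with $C$ when $I_{i+1}$ is a middle quarter, which has probability $1/2$ independently of $(I_i,h_i)$. Thus
\[
\Prob\big(L_{P_i}(C)=0,\ L_{P_i}(h_i)\le\eta\big)\ge1/4 .
\]
Condition on $I_i$ and on $h_i=h$. Then $t$ is uniform on $I_i$, and the averages $m_j$ of $h$ over $I_j$, for $j\ge i$, form a martingale in $[0,1]$. Its expected squared increments sum to at most $1/4$. If $h$ is accurate for $P_j$, its averages on the two outer quarters of $I_j$ differ by at least $2\gamma$, so
\[
\E[(m_{j+1}-m_j)^2\mid I_j]\ge\tfrac14\cdot\tfrac12(2\gamma)^2=\gamma^2/2 .
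\]
Therefore $\E Z_i(h_i)\le1/(2\gamma^2)$. For $R=4/\gamma^2$, Markov's inequality gives $\Prob(Z_i(h_i)>R)\le1/8$. Lemma~\ref{lem:transfer} yields $\max_ce^{\lambda_\A(c)}\ge M/(8R)=\gamma^2M/32$.
\end{proof}

\subsection{Maximal Leakage and Expansion}\label{sec:dual}

Identify two realizable distributions if they have the same consistent concepts and the same accurate hypotheses. We call the finitely many resulting classes \emph{tasks}. A nonempty set $U$ of tasks is \emph{solvable} if one hypothesis $h_U$ is accurate for all of them. Let $\Gamma(U)$ be the set of concepts consistent with at least one task in $U$.

\begin{definition}
The expansion of $\Hc$ is
\[
\kappa_\eta(\Hc)=\max_{\pi,\nu}\ \min_{U\text{ solvable},\ \nu(U)>0}\frac{\pi(\Gamma(U))}{\nu(U)},
\]
where $\pi$ and $\nu$ are probability distributions on concepts and on tasks, respectively.
\end{definition}

\begin{theorem}\label{th:dual}
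For every class $\Hc$ and every $0<\xi<\gamma$,
\[
\Lambda_{\eta+\xi,\delta}(\Hc)\ \le\ \log\kappa_\eta(\Hc)\ \le\ \Lambda_{\eta,\delta}(\Hc)+\log\frac1{1-\delta}.
\]
The first inequality is achieved with any sample size $n\ge(\log\kappa_\eta(\Hc)+\log(2/\delta))/(2\xi^2)$.
\end{theorem}

\begin{proof}
Consider the linear program that minimizes $K$ over weights $w_U\ge0$ on solvable sets, subject to
\begin{equation}\label{eq:lp}
\sum_{U\ni P}w_U\ge1\ \text{ for each task }P,\qquad \sum_{U:\,c\in\Gamma(U)}w_U\le K\ \text{ for each }c\in\Hc .
\end{equation}
It is feasible because singletons are solvable. Its dual maximizes the mass of a nonnegative measure $y$ on tasks, subject to $y(U)\le\pi(\Gamma(U))$ for all solvable $U$, for some probability distribution $\pi$. Normalizing $y$ shows that the common value is $\kappa=\kappa_\eta(\Hc)$.

Take optimal weights. Given a realizable sample, let $P$ be the task of its empirical distribution, choose $U\ni P$ with probability proportional to $w_U$, and output $h_U$. On other samples, output anything. On a sample labelled by $c$, a set $U$ is chosen with probability at most $w_U$, and only if $c\in\Gamma(U)$. Hence $\lambda_\A(c)\le\log\kappa$. The empirical error is at most $\eta$, so~\eqref{eq:egi} gives the first inequality and the sample size.

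Conversely, let $\A$ be an $(\eta,\delta)$-learner and fix a representative of each task. Put $f_P(h)=\A_P(h)\one\{L_P(h)\le\eta\}$. For $t>0$, the set $U_{h,t}=\{P:f_P(h)>t\}$ is empty or solvable. Define
\[
w_U=\frac1{1-\delta}\sum_h\int_0^1\one\{U_{h,t}=U\}\,dt .
\]
The first sum in~\eqref{eq:lp} equals $\sum_hf_P(h)/(1-\delta)\ge1$. The second equals $\sum_h\max_{P:L_P(c)=0}f_P(h)/(1-\delta)$, which is at most $e^{\lambda_\A(c)}/(1-\delta)$ by~\eqref{eq:basic}.
\end{proof}

Our upper bounds use the following consequence: the tasks that identify their target add at most one to $\kappa_\eta$.

\begin{lemma}\label{lem:prior}
Let $Q$ be a nonnegative measure on hypotheses, of total mass $\|Q\|$. Suppose that $Q(\{h:L_P(h)\le\eta\})\ge1$ for every $P$ consistent with at least two concepts of $\Hc$. Then $\kappa_\eta(\Hc)\le1+\|Q\|$.
\end{lemma}

\begin{proof}
For each $h$, put weight $Q(h)$ on the set of tasks for which $h$ is accurate. For each $c$, add weight $1$ to the set of tasks whose only consistent concept is $c$. Discard empty sets. Then~\eqref{eq:lp} holds with $K=1+\|Q\|$.
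\end{proof}

\subsection{Maximal Leakage and Littlestone Dimension}\label{sec:ldim}

Let $q$ be a prime power and let $\X=\F_q^D\times\F_q$. For $a\in\F_q^D$ and nonempty $B\subseteq\F_q^D$, put
\[
c_a(w,b)=\one\{\langle w,a\rangle=b\},\qquad \Hc_B=\{c_a:a\in B\}.
\]
These classes have Littlestone dimension at most $D$ (see Appendix~\ref{app:tools} for the definition). Indeed, an online learner can maintain the affine space of solutions to the positive examples seen so far, and predict $1$ only when the new equation holds on the whole space. Each mistake lowers the dimension of this space.

\begin{theorem}\label{th:hyp}
Let $q\ge2/\gamma$ be a prime power.
\begin{enumerate}
\item For $D\ge2$ and $B=\F_q^D$,
\[
(D-2)\log q-\log\frac4{\gamma^2}\ \le\ \Lambda_{\eta,\delta}(\Hc_B)\ \le\ (D-2)\log q+2\log\frac1\eta+5 .
\]
\item For $D\ge3$ there is a set $B\subseteq\F_q^D$ of size $q^{D-1}$ such that
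\[
\Lambda_{\eta,\delta}(\Hc_B)\ge\Big(1-\frac1{D-1}\Big)\log|\Hc_B|-\log\frac{8D}{\gamma^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hyp}. The next theorem, proved in Appendix~\ref{app:ldim}, shows that these examples are nearly extremal.

\begin{theorem}\label{th:ldim}
Let $\Hc$ have Littlestone dimension $D\ge1$.
\begin{enumerate}
\item If $D\le2$, then $\Lambda_{\eta,\delta}(\Hc)\le3\log(1/\eta)+9$.
\item $\Lambda_{\eta,\delta}(\Hc)\le(1-1/D)\log|\Hc|+\log(9D/\eta)$.
\item $\exp\Lambda_{\eta,\delta}(\Hc)\ge\frac14\lfloor D/t\rfloor$, where $t=\lceil\log(4D)/(2\gamma^2)\rceil$.
\end{enumerate}
\end{theorem}

For fixed $\eta$, the last item gives $\Lambda_{\eta,\delta}(\Hc)\ge(1-o(1))\log D$. This is optimal to first order by Theorem~\ref{th:thr}, since $\HS_{1,N}$ has Littlestone dimension at least $\lfloor\log_2N\rfloor$.

\subsection{Maximal Leakage and Differential Privacy}\label{sec:dp}

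Since our domains are finite, we state learnability for families of classes, with bounds that are uniform over the family.

\begin{theorem}\label{th:between}
For a family of finite classes, consider the following properties.
\begin{enumerate}
\item[(a)] For all $\eta,\delta$, its classes have $1$-differentially private $(\eta,\delta)$-learners of bounded sample size.
\item[(b)] For all $\eta,\delta$, its classes have bounded $\Lambda_{\eta,\delta}$.
\item[(c)] Its classes have bounded Littlestone dimension.
\end{enumerate}
Then (a) implies (b), (b) implies (c), and neither implication can be reversed.
\end{theorem}

\begin{proof}
The implications follow from~\citep[Lemma 6]{EGI} and Theorem~\ref{th:ldim}(3). The classes of lines in $\F_p^2$ have Littlestone dimension two and violate (a)~\citep[Theorems 1.1 and 1.2]{FX}. They satisfy (b) by Theorem~\ref{th:ldim}(1). The classes of Theorem~\ref{th:hyp} with $D=3$ and $q\to\infty$ satisfy (c) and violate (b).
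\end{proof}

Property (c) characterizes learnability under approximate differential privacy~\citep{ALMM,BLM}. So maximal leakage reaches learning problems that pure privacy cannot, even with improper learners, but it misses some that approximate privacy reaches.

\subsection{Maximal Leakage and Mutual Information}\label{sec:mi}

In~\citep[Section 3.4]{EGI}, the sample size $O((\mathcal L+\log(1/\delta))/\xi^2)$ obtained from~\eqref{eq:egi} is compared with the size $O(I/(\xi^2\delta))$ obtained from the mutual information $I$ in~\citep{BMNSY}. The better dependence on $\delta$ can have an unbounded cost, even if each measure is allowed its own best learner.

\begin{example}
Fix $\eta,\delta$ and take $D=3$ in Theorem~\ref{th:hyp}(2). The class has $q^2$ concepts, and every learner for it leaks at least $\log q-O(1)$ on some target. By~\citep[Theorem 2]{PNG}, it has a learner whose mutual information is bounded independently of $q$, for all realizable distributions.
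\end{example}

\appendix

\section{Definitions and Tools}\label{app:tools}

Consider a complete binary tree whose internal nodes carry points of $\X$, with the two edges leaving each node labelled $0$ and $1$. A root-to-leaf path is a sequence of labelled examples. The tree is \emph{shattered} by $\Hc$ if each such path agrees with some concept. The \emph{Littlestone dimension} is the largest depth of a shattered tree. It equals the optimal mistake bound in online learning~\citep{Lit}.

A nonempty class has dimension zero exactly when it has one member. If $\Hc$ has dimension at most $D\ge1$, there is a hypothesis $f$ such that every nonempty class
\begin{equation}\label{eq:soa}
\Hc_x=\{c\in\Hc:c(x)\ne f(x)\}
\end{equation}
has dimension at most $D-1$. Otherwise, both labels of some $x$ would leave dimension $D$, giving a shattered tree of depth $D+1$.

\begin{lemma}\label{lem:path}
Let $b_1,\dots,b_t$ be independent fair bits, and let $x_j$ be a function of $b_1,\dots,b_{j-1}$. Let $P$ be the empirical distribution of $(x_1,b_1),\dots,(x_t,b_t)$. A fixed hypothesis is accurate for $P$ with probability at most $e^{-2\gamma^2t}$.
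\end{lemma}

\begin{proof}
The indicators of its $t$ errors are independent fair bits. Apply Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:bessel}
Let $E_1,E_2,\dots$ be pairwise independent events of probability $1/q$, where $q\ge2$, and let $f$ be a random variable in $[0,1]$. At most $q/\gamma^2$ indices satisfy $\E[f|E_i]-\E f\ge\gamma/2$.
\end{lemma}

\begin{proof}
The variables $(q\one_{E_i}-1)/\sqrt{q-1}$ are orthonormal and have mean zero. Bessel's inequality gives $\sum_i(\E[f|E_i]-\E f)^2\le(q-1)\operatorname{Var}f\le q/4$.
\end{proof}

The last tool is the rank-metric code of Delsarte and Gabidulin~\citep{Del,Gab}.

\begin{lemma}\label{lem:code}
Let $p$ be prime and $1\le k\le r$. There are $p^{rk}$ matrices in $\{0,\dots,p-1\}^{r\times r}$ whose pairwise differences have rank at least $r-k+1$ over $\mathbb R$.
\end{lemma}

\begin{proof}
Take the matrices, in a fixed basis, of the $\F_p$-linear maps $z\mapsto\sum_{j=0}^{k-1}\alpha_jz^{p^j}$ on $\F_{p^r}$, with $\alpha_j\in\F_{p^r}$. The difference of two of these maps is a nonzero polynomial of degree at most $p^{k-1}$, so its kernel has dimension at most $k-1$. A minor that is nonzero modulo $p$ is a nonzero integer.
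\end{proof}

\section{Proof of Theorem~\ref{th:half}}\label{app:half}

A learner that outputs any concept fitting the sample leaks at most $\log|\HS_{d,N}|$, and is an $(\eta,\delta)$-learner for large $n$. Halfspaces induce at most $2\sum_{j\le d}\binom{m-1}{j}\le2m^d$ labellings of $m$ points in $\mathbb R^d$~\citep{Cover}. Taking $m=N^d$ proves the upper bounds. For the lower bound, fix an $(\eta,\delta)$-learner $\A$.

\paragraph{Parameters.}
Set
\[
r=\Big\lfloor\frac{d+1}3\Big\rfloor,\quad J=\lfloor r\log_2N\rfloor,\quad Y=2^J,\quad T=2^{\gamma^2J/4},\quad k=\lceil\gamma^2r\rceil .
\]
Then $d/4\le r\le d/2$ and $J\ge(d\log_2N)/8$. The hypothesis of the theorem gives $T\ge2d\ge4r$.

Let $p$ be the largest prime not exceeding $\min\{N,T\}$. By Bertrand's postulate, $p^2\ge2p\ge\min\{N,T\}$. Since $N^k\ge2^{\gamma^2J}\ge T$, we get $p^{rk}\ge T^{r/2}$. We can therefore choose distinct matrices $G_1,\dots,G_M$ from Lemma~\ref{lem:code}, with $M=\lceil T^{r/2}\rceil$.

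\paragraph{The target.}
We use $3r-1\le d$ coordinates and set the others to zero. They encode triples
\[
(a,g,y)\in\{1,\dots,r\}\times\{0,\dots,p-1\}^r\times\{0,\dots,Y-1\}.
\]
The first $r-1$ coordinates hold the zero vector if $a=1$, and the $(a-1)$st unit vector otherwise. The next $r$ hold $g$. The last $r$ hold the base-$N$ digits of $y$, which is possible because $Y\le N^r$. For $u,v\in\mathbb Z^r$, the function
\[
c_{u,v}(a,g,y)=\one\{y\le u_a+\langle g,v\rangle\}
\]
is the restriction of a halfspace, since $y$, $u_a$ and $\langle g,v\rangle$ are affine functions of the coordinates.

Let $V=\lceil Y/(2rp)\rceil$. Draw $u$ uniformly from $\{0,\dots,Y/2-1\}^r$ and, independently, $v$ uniformly from $\{0,\dots,V-1\}^r$. Let $C$ be the halfspace $c_{u,v}$, and put
\[
\Theta_i=u+G_iv .
\]
The entries of $G_iv$ lie between $0$ and $rp(V-1)\le Y/2$, so $\Theta_i\in\{0,\dots,Y-1\}^r$.

For $i\ne j$, the events $\Theta_i=\theta$ and $\Theta_j=\theta'$ force $(G_j-G_i)v=\theta'-\theta$. This system has rank at least $r-k+1$, so at most $V^{k-1}$ of the $V^r$ values of $v$ solve it. Each of them determines $u$. Hence
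\begin{equation}\label{eq:joint}
\Prob(\Theta_i=\theta,\ \Theta_j=\theta')\le(2/Y)^r\,V^{-(r-k+1)}\le(4rp)^r\,Y^{k-1-2r}.
\end{equation}

\paragraph{The distributions.}
Write $z\in\{0,\dots,Y-1\}$ in binary as $b_1(z)\cdots b_J(z)$, most significant digit first. Let $y_l(z)$ be the $J$-digit number $b_1(z)\cdots b_{l-1}(z)\,1\,0\cdots0$. Then $\one\{y_l(z)\le z\}=b_l(z)$.

For $\theta\in\{0,\dots,Y-1\}^r$, let $P_{i,\theta}$ be uniform on the $rJ$ examples
\[
\big((a,\ g_{i,a},\ y_l(\theta_a)),\ b_l(\theta_a)\big),\qquad 1\le a\le r,\quad 1\le l\le J,
\]
where $g_{i,a}$ is row $a$ of $G_i$. Put $P_i=P_{i,\Theta_i}$. By construction, $C$ is consistent with every $P_i$.

If $\theta$ is uniform, its $rJ$ digits are independent fair bits. In the lexicographic order of $(a,l)$, each instance above depends only on earlier digits. By Lemma~\ref{lem:path}, for every $h$ and $j$,
\begin{equation}\label{eq:count}
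\big|\{\theta:h\text{ is accurate for }P_{j,\theta}\}\big|\le Y^re^{-2\gamma^2rJ}.
\end{equation}

\paragraph{Applying Lemma~\ref{lem:transfer}.}
Given $(u,v)$, the law of $h_i$ depends only on $\Theta_i$. For $j\ne i$, equations~\eqref{eq:joint} and~\eqref{eq:count} give
\begin{align*}
\Prob(L_{P_j}(h_i)\le\eta)
&=\sum_\theta\sum_h\A_{P_{i,\theta}}(h)\sum_{\theta':\,L_{P_{j,\theta'}}(h)\le\eta}\Prob(\Theta_i=\theta,\Theta_j=\theta')\\
&\le(4rp)^r\,Y^{k-1}\,e^{-2\gamma^2rJ}\\
&\le T^{2r}\cdot T^{4r}\cdot T^{-8r}=T^{-2r}.
\end{align*}
The last inequality uses $4r\le T$, $p\le T$ and $k-1\le\gamma^2r$. So $h_i$ is accurate for some $P_j$ with $j\ne i$ with probability at most $(M-1)T^{-2r}\le T^{-3r/2}\le1/8$. It is accurate for $P_i$ with probability at least $1/2$. Lemma~\ref{lem:transfer} with $R=1$ now yields
\[
\max_c\lambda_\A(c)\ge\log\frac{3M}8\ge\frac{\gamma^2rJ\log2}8-1\ge\frac{\gamma^2d^2\log N}{256}-1 .\tag*{\qedsymbol}
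\]

\section{Proof of Theorem~\ref{th:hyp}}\label{app:hyp}

A second-moment estimate gives the pure privacy lower bound for lines; see~\citep[Section 3]{DS}. Here we apply such an estimate twice, first on the whole domain and then inside one concept.

\begin{lemma}\label{lem:lines}
Let $q\ge2/\gamma$ and $|B|\ge2$. If every affine line contains at most $k+1$ points of $B$, then
\[
\kappa_\eta(\Hc_B)\ge\frac{\gamma^2(|B|-1)}{2kq}.
\]
\end{lemma}

\begin{proof}
Give $\X$ the uniform measure and put $E_a=c_a^{-1}(1)$. For distinct $a,a'\in B$, let $P_{a,a'}$ spread half its mass uniformly on $E_a\cap E_{a'}$ with label $1$, and half uniformly outside $E_a\cup E_{a'}$ with label $0$. Both $c_a$ and $c_{a'}$ are consistent with it.

Fix $h$, and join $a$ to $a'$ by an edge if $h$ is accurate for $P_{a,a'}$. The average of $h$ outside $E_a\cup E_{a'}$ is at least $\E h-2/q$. Every edge therefore satisfies
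\begin{equation}\label{eq:edge}
\E[h|E_a\cap E_{a'}]-\E h\ge2\gamma-2/q\ge\gamma .
\end{equation}
Call $a$ \emph{heavy} if $\E[h|E_a]-\E h\ge\gamma/2$. The events $E_a$ have probability $1/q$ and are pairwise independent. By Lemma~\ref{lem:bessel}, at most $q/\gamma^2$ vertices are heavy.

Suppose $a$ is not heavy. By~\eqref{eq:edge}, each neighbour $a'$ satisfies $\E[h|E_a\cap E_{a'}]-\E[h|E_a]\ge\gamma/2$. Conditionally on $E_a$, the vector $w$ is uniform and $E_{a'}$ is the event $\langle w,a'-a\rangle=0$. This event has probability $1/q$ and depends only on the line through $a$ and $a'$. Distinct lines through $a$ give pairwise independent events. By Lemma~\ref{lem:bessel}, the neighbours of $a$ lie on at most $q/\gamma^2$ such lines, so $a$ has degree at most $R=kq/\gamma^2$.

It follows that any vertex set $W$ spans at most $R|W|$ edges. To see this, charge each edge to an endpoint that is not heavy if there is one, and to either endpoint otherwise. No vertex is charged more than $R$ times.

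Let $\pi$ be uniform, and let $\nu$ be the law of the task of $P_{a,a'}$ for a uniform pair $\{a,a'\}$. If $U$ is solvable, every pair whose task lies in $U$ is an edge for $h_U$, with both concepts in $\Gamma(U)$. Thus
\[
\nu(U)\le\frac{R\,|\Gamma(U)|}{\binom{|B|}2}=\frac{2R}{|B|-1}\,\pi(\Gamma(U)).\qedhere
\]
\end{proof}

\paragraph{Lower bounds.}
Theorem~\ref{th:dual} gives $\Lambda_{\eta,\delta}\ge\log(\kappa_\eta/2)$. For $B=\F_q^D$, Lemma~\ref{lem:lines} with $k=q-1$ gives $\kappa_\eta\ge\gamma^2q^{D-2}/2$. This proves the lower bound in item 1.

For item 2, identify $\F_q^{D-1}$ with the field $\F_{q^{D-1}}$, and let $B$ be the graph of its norm:
\[
B=\{(z,\mathrm{Nm}(z)):z\in\F_{q^{D-1}}\},\qquad \mathrm{Nm}(z)=\prod_{j=0}^{D-2}z^{q^j}\in\F_q .
\]
Consider a line $\{(z+tu,\ b+tb'):t\in\F_q\}$. If $u=0$, it meets $B$ at most once. Otherwise $\mathrm{Nm}(z+tu)=\prod_j(z^{q^j}+tu^{q^j})$ is a polynomial in $t$ of degree $D-1\ge2$, and equals $b+tb'$ for at most $D-1$ values of $t$. Lemma~\ref{lem:lines} with $k=D-2$ gives $\kappa_\eta\ge\gamma^2q^{D-2}/(4D)$, which proves item 2.

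\paragraph{Upper bound.}
We show that $\kappa_\eta\le1+32q^{D-2}/\eta^2$ for $B=\F_q^D$. The claim then follows from $\Lambda_{\eta,\delta}\le\log\kappa_{\eta/2}$ and $\log129<5$.

Let $t=\lfloor\eta(q-1)/2\rfloor$. If $t=0$, then $q<3/\eta$, and we apply Lemma~\ref{lem:prior} to the counting measure on $\Hc_B$. Otherwise $\eta q/8\le t\le q/4$. Draw $a_1,\dots,a_t$ independently and uniformly from $\F_q^D$, and let $h=\max_ic_{a_i}$.

Let $P$ be consistent with two concepts $c_a\ne c_{a'}$, and let $\ell$ be the line through $a$ and $a'$. Each positive example in the support of $P$ is an equation that holds on all of $\ell$. Each negative example holds at no more than one point of $\ell$, and at no more than $q^{D-1}$ points in all. Exactly one $a_i$ lies on $\ell$ with probability
\[
tq^{1-D}(1-q^{1-D})^{t-1}\ge tq^{1-D}/2 .
\]
Condition on this event and on the index of that point. All positive examples are then classified correctly. Each $a_i$ satisfies a given negative example with probability at most
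\[
\max\Big\{\frac1q,\ \frac{q^{D-1}}{q^D-q}\Big\}\le\frac1{q-1}.
\]
The conditional expected error is thus at most $t/(q-1)\le\eta/2$. By Markov's inequality, $h$ is accurate with unconditional probability at least $tq^{1-D}/4\ge\eta q^{2-D}/32$. Apply Lemma~\ref{lem:prior} to the law of $h$ multiplied by $32q^{D-2}/\eta$. \qed

\section{Proof of Theorem~\ref{th:ldim}}\label{app:ldim}

Both upper bounds use sparse random hypotheses, in the spirit of the private learner for point functions in~\citep{BNS}.

\paragraph{Item 1.}
Flipping the labels at a point changes neither the dimension nor $\Lambda_{\eta,\delta}$, so assume $f=0$ in~\eqref{eq:soa}. Then each nonempty $\Hc_x=\{c:c(x)=1\}$ has dimension at most one. Consequently, for all $x,y\in\X$,
\begin{equation}\label{eq:one}
|\Hc_x\cap\Hc_y|\le1\quad\text{or}\quad|\Hc_x\setminus\Hc_y|\le1 .
\end{equation}
Fix an order on $\Hc$, and let $F_y$ consist of the first $\min\{3,|\Hc_y|\}$ members of $\Hc_y$. Mark each concept independently with probability $\rho=\eta/6$, and set
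\[
h(y)=\one\{\text{at least two members of }F_y\text{ are marked}\}.
\]

Let $P$ be consistent with two concepts $c\ne c'$. Suppose first that its support has a positive example $x$. Condition on all of $F_x$ being marked, an event of probability at least $\rho^3$.

If $y$ is a positive example, then $c,c'\in\Hc_x\cap\Hc_y$. By~\eqref{eq:one}, both $\Hc_x\setminus\Hc_y$ and $\Hc_y\setminus\Hc_x$ have at most one member. The first two members of $\Hc_x\cap\Hc_y$ therefore belong to both $F_x$ and $F_y$, and $h(y)=1$.

If $y$ is a negative example, then $c,c'\in\Hc_x\setminus\Hc_y$, so~\eqref{eq:one} gives $|F_x\cap F_y|\le1$. An error at $y$ requires a marked member of $F_y\setminus F_x$, which has probability at most $3\rho=\eta/2$.

By Markov's inequality, $h$ is accurate with unconditional probability at least $\rho^3/2=\eta^3/432$. If $P$ has no positive example, the expected error is at most $3\rho$ without conditioning, and the same bound holds. Lemma~\ref{lem:prior} gives $\kappa_\eta\le1+432/\eta^3$. Hence $\Lambda_{\eta,\delta}\le\log\kappa_{\eta/2}\le\log(3457/\eta^3)$, as required.

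\paragraph{Item 2.}
For a class $\Gc$, let $\omega(\Gc)$ be the least mass of a measure that gives weight at least $1$ to the accurate hypotheses of every distribution realizable by $\Gc$. This quantity is subadditive under unions of classes.

Suppose that, for some hypothesis $f$ and some $b\ge1$, at most $b$ members of $\Gc$ differ from $f$ at any one point. Then
\begin{equation}\label{eq:sparse}
\omega(\Gc)\le4b/\eta .
\end{equation}
Indeed, mark each concept independently with probability $\eta/(2b)$, and let $h$ differ from $f$ exactly where some marked concept does. Given that the target is marked, $h$ errs at each point with probability at most $\eta/2$. So $h$ is accurate with probability at least $\eta/(4b)$.

We show by induction on $D$ that a class $\Hc$ of size $m$ and dimension at most $D$ has
\[
\omega(\Hc)\le4Dm^{1-1/D}/\eta .
\]
The decomposition resembles the partitions of stable graphs of Malliaris and Shelah~\citep{MS}. Take $f$ from~\eqref{eq:soa}. For $D=1$, use~\eqref{eq:sparse} with $b=1$.

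For $D\ge2$, put $b=m^{1-1/D}$. As long as some $\Hc_x$ contains more than $b$ of the remaining concepts, remove those concepts as one part. Each part has size $m_i>b$ and dimension at most $D-1$, and~\eqref{eq:sparse} applies to the remainder. Since
\[
\sum_im_i^{1-1/(D-1)}\le m\,b^{-1/(D-1)}=b,
\]
subadditivity gives $\omega(\Hc)\le4(D-1)b/\eta+4b/\eta$. This completes the induction. By Lemma~\ref{lem:prior}, $\kappa_{\eta/2}\le1+8Dm^{1-1/D}/\eta$, and item 2 follows from Theorem~\ref{th:dual}.

\paragraph{Item 3.}
Let $M=\lfloor D/t\rfloor$, which we may assume is positive. Choose a uniform path in a shattered tree of depth $D$, and let $C$ be a concept that agrees with it. Divide its first $Mt$ examples into consecutive blocks of length $t$, and let $P_i$ be the empirical distribution of block $i$.

Given the first $i$ blocks and $h_i$, the later labels are independent fair bits. By Lemma~\ref{lem:path}, applied to each later block conditionally on its predecessors, $h_i$ is accurate for some $P_j$ with $j>i$ with probability at most $De^{-2\gamma^2t}\le1/4$. It is accurate for $P_i$ with probability at least $1/2$. Lemma~\ref{lem:transfer} with $R=1$ gives $\max_ce^{\lambda_\A(c)}\ge M/4$. \qed

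\end{document}
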